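# Prediction of EPMC for linear discriminant analysis from a random subset of the variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two normal populations are to be discriminated with $p$ variables, but a pilot study has measured only a random fraction $\tau$ of them. We determine when the error rate obtainable with all the variables can be predicted. We assume that the eigenvalues of the common covariance matrix lie in a fixed interval $[1,\kappa]$ and that the signal is spread over the variables. No correlation model is imposed. For fixed $\tau$ and at least $p(\log p)^6$ pilot observations per population, the Mahalanobis distance can be estimated at the rate $p^{-1/2+o(1)}$ if and only if $\tau\ge\{(\kappa-1)/(\kappa+1)\}^2$. Below this threshold the minimax risk decays as a slower power of $p$, whose exponent we determine to within a factor 1.074. We also treat ridge type linear discriminant analysis with $n$ observations per population, at the signal strength where its error is nondegenerate. Its expected probability of misclassification is consistently predictable exactly when $p\tau\gg\max(p/n,\sqrt p)$ if $1\ll n\ll p$, and exactly when $\tau=p^{-o(1)}$ if $n$ is proportional to $p$ and the ridge parameter is fixed.

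## §1. Introduction

Let $\Pi_i$ be the population $N_p(\mu_i,\Sigma)$, $i=1,2$, and put $\delta=\mu_1-\mu_2$. With known parameters, the smallest error rate for classifying an observation $x$ is $\Phi(-\Delta/2)$, where
$$\Delta^2=\delta'\Sigma^{-1}\delta .$$
With $n$ observations from each population, let $\bar x_1,\bar x_2$ be the sample means and $S$ the pooled covariance matrix. Ridge type linear discriminant analysis (RTLDA) assigns $x$ to $\Pi_1$ when
$$(\bar x_1-\bar x_2)'(S+\lambda I)^{-1}\{x-\tfrac12(\bar x_1+\bar x_2)\}>0. \tag{1.1}$$
Its two expected probabilities of misclassification (EPMC) are equal, and we denote them by $e$.

For $n$ of smaller order than $\sqrt p$, Hyodo (2010) approximated the EPMC through four averages over the variables, and tabulated the resulting estimates for between 500 and 3571 genes. Limits for $n$ proportional to $p$ were obtained by Dobriban and Wager (2018) and Wang and Jiang (2018). Such formulas bear on an old question, namely whether more variables are worth measuring (see, e.g., Jain and Waller (1978)). However, the usual estimates of their parameters require all the variables to have been measured already.

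We ask what can be learned before that. A *panel* $K\subset\{1,\dots,p\}$ contains each variable independently with known probability $\tau\in(0,1)$. The pilot study records only the variables in $K$, on $n$ observations from each population. The targets are $\Delta^2$ and $e$ for all $p$ variables. Rescaling the panel's Mahalanobis distance by $1/\tau$ does not work, because an unmeasured variable may duplicate measured ones or may cancel their noise.

This extrapolation has been carried out under structural models. Kafashan et al. (2021) fit parametric curves to the information in recorded neurons. Ameli et al. (2025) recover a spectrum from a principal submatrix under asymptotic freeness. Model-free theory is available for a different shortage: Verzelen and Gassiat (2018) and Kong and Valiant (2018) study the attainable prediction error when all variables are measured on too few observations. We know of no corresponding minimax theory for unmeasured variables.

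Our main result, Theorem 2, shows a phase transition at
$$\tau_c=\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^2$$
under assumptions A1 and A2 below and for a sufficiently large pilot sample. Its lower bounds hold even if the distribution of the panel variables is known exactly.

Several ingredients are borrowed.

- Our unbiased estimator is of Horvitz–Thompson type, as in subgraph sampling (Frank (1978), Klusowski and Wu (2018)).
- Its failure beyond a critical ratio, and the repair by truncation, parallel the unseen species problem (Good and Toulmin (1956), Orlitsky et al. (2016), Polyanskiy and Wu (2019)).
- Polynomial approximation and moment matching are used as in Cai and Low (2011) and Kong and Valiant (2018).
- Second moments of matrix products with an independent subsample at each factor were studied by Bravyi et al. (2021).

The new steps are Lemma 1, which handles one subsample shared by all factors, and Lemma 3, which gives a lower bound with the same threshold.

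Section 2 treats the Mahalanobis distance and Section 3 the EPMC of RTLDA. Section 4 gives examples and numerical values, and Section 5 concludes. The main lemmas are proved in the Appendix.

## §2. Estimation of the Mahalanobis distance from a panel

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. For a random vector or scalar, $\|x\|=(E|x|^2)^{1/2}$. A subscript $J$ denotes a subvector or principal submatrix. Fix $\kappa>1$, put $\eta=p^{-1/2}(\log p)^2$, and consider the following assumptions.

**A1:** $I\le\Sigma\le\kappa I$ and $1/2\le|\delta|\le1$.

**A2:** $|P(\Sigma)\delta|_\infty\le\eta\max_{[1,\kappa]}|P|$ for every polynomial $P$ of degree at most $(\log p)^2$.

Some condition like A2 is needed, since a single decisive variable is missed with probability $1-\tau$. Put
$$z=\frac{\kappa+1}{\kappa-1},\qquad A=zI-\frac{2\Sigma}{\kappa-1},\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varrho=\frac{1+\sqrt{1-\tau}}{\sqrt\tau}.$$
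The eigenvalues of $A$ lie in $[-1,1]$. Also $\log(1/r)=\operatorname{arcosh}z$ and $\log\varrho=\operatorname{arcosh}\tau^{-1/2}$, so $r\varrho\le1$ exactly when $\tau\ge\tau_c$. The Chebyshev polynomials of the first and second kinds are $T_j$ and $U_j$. Constants $c,C$ do not depend on $p$ or on the unknown parameters.

### 2.1. An unbiased estimator

For a function $f$ of subsets of $\{1,\dots,p\}$, define
$$\mathcal Hf=\sum_{J\subset K}\tau^{-|J|}(1-\tau^{-1})^{|K|-|J|}f(J).$$
If each panel variable is retained with probability $t$, the mean of $f$ is a polynomial in $t$, and $\mathcal Hf$ is its value at $t=1/\tau$. By the binomial theorem,
$$f(J)=1(J_0\subset J)\quad\Longrightarrow\quad \mathcal Hf=\tau^{-|J_0|}1(J_0\subset K). \tag{2.1}$$
These indicators span all functions, so $E\,\mathcal Hf=f(\{1,\dots,p\})$ for every $f$.

Let $\chi_i=1(i\in K)$, and let $E_i$ denote integration over $\chi_i$ alone. On random vectors $x=x(\chi)\in\mathbb C^p$, define the operator
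$$(Qx)_i=\tau^{-1}\chi_i\,E_ix_i .$$
It raises the degree of a polynomial in $\chi$ by at most one.

**Lemma 1.** *Let $u,v,w$ be constant vectors and $B_1,\dots,B_j$ constant matrices.*

(i) *If $f(J)=u_J'(B_1)_J\cdots(B_j)_Jv_J$, then $\mathcal Hf=u'QB_1Q\cdots B_jQv$.*

(ii) *We have $\|Qx\|\le\tau^{-1/2}\|x\|$. If $x$ has degree at most $j$ in $\chi$, then*
$$\|w'(Q-1)x\|\le\{(j+1)/\tau\}^{1/2}|w|_\infty\|x\|.$$

(iii) *If $A$ is symmetric with eigenvalues in $[-1,1]$, then*
$$\|U_j(QA)Qx\|\le3(j+2)^2\tau^{-1/2}\varrho^j\|x\|.$$

Suppose first that $\delta_K$ and $\Sigma_K$ are known. Let $\tilde\Delta^2=\mathcal Hf$ with $f(J)=\delta_J'\Sigma_J^{-1}\delta_J$ and $f(\emptyset)=0$. The following result does not need A2.

**Theorem 1.** *The estimator $\tilde\Delta^2$ is unbiased for $\Delta^2$. If $I\le\Sigma\le\kappa I$ and $\tau>\tau_c$, then*
$$\operatorname{Var}(\tilde\Delta^2)\le\frac{|\delta|^2\,|\Sigma^{-1}\delta|_\infty^2}{\tau\,(1-\sqrt{\tau_c/\tau})^3}.$$

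*Proof.* Put $t=(z\sqrt\tau)^{-1}=\sqrt{\tau_c/\tau}<1$. The series $y=\sum_{j\ge0}z^{-j}(AQ)^j\delta$ converges by Lemma 1(ii). Put $x=z^{-1}Qy$. Expanding each $\Sigma_J^{-1}$ in powers of $A_J$ and using Lemma 1(i), we get $\tilde\Delta^2=2\delta'x/(\kappa-1)$.

Since $y=\delta+Ax$, we have $(zI-A)x=\delta+(Q-1)y$. Multiplication by $w'$, where $w=\Sigma^{-1}\delta$, gives
$$\tilde\Delta^2-\Delta^2=w'(Q-1)y.$$
By Lemma 1(ii), its norm is at most $\tau^{-1/2}|w|_\infty|\delta|\sum_j(j+1)^{1/2}t^j$. The last sum is at most $(1-t)^{-3/2}$ by the Cauchy–Schwarz inequality. □

### 2.2. The minimax risk

We return to a finite pilot sample. For an integer $k\ge0$, divide it into $k+2$ batches with $b=\lfloor n/(k+2)\rfloor\ge2$ observations from each population. The first $k$ batches give pooled covariance matrices $S_j$, and we put $A_j=zI-2S_j/(\kappa-1)$. The other two give mean differences $d$ and $d^*$. For $J\subset K$, set
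$$v_{-1}=0,\qquad v_0=d_J,\qquad v_j=2(A_j)_Jv_{j-1}-v_{j-2},\qquad f_j(J)=(d_J^*)'v_j .$$
Then $\hat m_j=\mathcal Hf_j$ uses only panel data and is unbiased for $m_j=\delta'U_j(A)\delta$.

**Lemma 2.** *Assume A1 and A2. There are constants $C_0,C$, depending only on $\kappa$, such that for $0\le j\le k\le(\log p)^2$,*
$$\|\hat m_j-m_j\|\le C(k+2)^5(\eta+b^{-1/2})\,\tau^{-1/2}\varrho^j\Lambda^{j+1},\qquad \Lambda=1+C_0(k+2)^2\sqrt{p/b}.$$
*The same bound holds if $\delta$ is a known vector and we take $d=d^*=\delta$.*

For the lower bounds, put
$$h=\frac{1-\sqrt\tau}{2},\qquad s=\frac{\sqrt\tau}{1+\sqrt\tau},\qquad \sigma(y)=1+(\kappa-1)h(1-y).$$

**Lemma 3.** *Fix $\beta\in(0,1/2)$ and $\gamma_0,\tau_0\in(0,1)$, and let $p^{-\gamma_0}\le\tau\le\tau_0$. Let $\nu_0,\nu_1$ be measures of mass $1-2\beta$ on a common set of at most $(\log p)^2$ points of $[-1,1]$, and put $\omega=\nu_1-\nu_0$. For large $p$ there are two priors, supported on parameters that satisfy A1, A2 and $\mu_2=0$, with the following properties.*

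(i) *Under prior $i$, for every fixed rational function $f$ with no pole in $[1,\kappa]$,*
$$\delta'f(\Sigma)\delta=\beta f(1)+\beta f(\kappa)+\int f(\sigma(y))\,d\nu_i+O(p^{-1}),$$
$$p^{-1}\operatorname{tr}f(\Sigma)=hf(1)+(1-h)f(\kappa)+o(1).$$

(ii) *The total variation distance between the two laws of $(K,\delta_K,\Sigma_K)$ is at most*
$$C\Bigl\{p\tau\sum_{l\ge0}s^{2l}\Bigl(\int y^l\,d\omega\Bigr)^2\Bigr\}^{1/2}+o(1).$$

Let $\mathcal R_p=\inf_{\hat\Delta^2}\sup E|\hat\Delta^2-\Delta^2|$. The infimum is over all estimators based on $K$ and the pilot data, and the supremum is over parameters satisfying A1 and A2. Put
$$z_*=\frac{z-\sqrt\tau}{1-\sqrt\tau},\qquad \alpha_1=\frac{\operatorname{arcosh}z}{2\operatorname{arcosh}\tau^{-1/2}},\qquad \alpha_2=\frac{\operatorname{arcosh}z_*}{2\operatorname{arcosh}(1+\tau^{-1/2})}.$$

**Theorem 2.** *Let $p\to\infty$ and $n\ge p(\log p)^6$.*

(i) *If $\tau$ is fixed and $\tau_c\le\tau<1$, then $\mathcal R_p=p^{-1/2+o(1)}$.*

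(ii) *If $\tau$ is fixed and $0<\tau<\tau_c$, then*
$$cp^{-\alpha_2}\le\mathcal R_p\le p^{-\alpha_1+o(1)},\qquad\text{where}\quad \alpha_2<\min\{1/2,\ 1.074\,\alpha_1\}.$$

(iii) *If $\tau\to0$ and $\log(1/\tau)=o(\log p)$, then $\mathcal R_p=r^{(1+o(1))\log p/\log(1/\tau)}$.*

(iv) *If $\tau=p^{-\gamma}$, where $1/(k+2)<\gamma<1/(k+1)$ for an integer $k\ge0$, then*
$$\mathcal R_p\to\frac{\kappa-1}{2\kappa}\,r^k.$$

*All the lower bounds hold for every $n$, and also when the panel parameters are known.*

Under A1 we have $1/(4\kappa)\le\Delta^2\le1$. Hence (i)–(iii) also hold for estimation of the optimal error rate $\Phi(-\Delta/2)$.

*Proof. Upper bounds in* (i)–(iii). On $[-1,1]$ we have $(z-x)^{-1}=2\sum_jr^{j+1}U_j(x)$ and $|U_j|\le j+1$. Take
$$\hat\Delta^2=\frac4{\kappa-1}\sum_{j=0}^kr^{j+1}\hat m_j.$$
For $k=O(\log p)$, the condition on $n$ gives $\Lambda=1+o(1)$. Lemma 2 then yields
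$$E|\hat\Delta^2-\Delta^2|\le C(k+2)r^k+p^{-1/2+o(1)}\tau^{-1/2}\max\{1,(r\varrho)^k\}.$$
For (i), take $k=\lceil\log p/(2\log(1/r))\rceil$. For (ii), take $k=\lceil\log p/(2\log\varrho)\rceil$.

For (iii), put $k_*=\log p/\log(1/\tau)$, so that $k_*\to\infty$ and $k_*=o(\log p)$. Take $k=\lfloor(1-\epsilon)k_*\rfloor$. Since $\varrho\le2\tau^{-1/2}$, the second term is at most $p^{-\epsilon/2+o(1)}=o(r^k)$. Then let $\epsilon\downarrow0$.

*Lower bounds in* (i)–(iii). Suppose that $\Delta^2=D_i+O(p^{-1})$ under prior $i$, and that the distance in Lemma 3(ii) is $v$. Le Cam's two-point argument gives
$$\mathcal R_p\ge\tfrac12|D_1-D_0|(1-v)-O(p^{-1}). \tag{2.2}$$

Let $y_1,\dots,y_k$ be the zeros of $T_k$, $k\ge2$, and put $\omega_i=1/T_k'(y_i)$. Then
$$|\omega_i|\le\frac1k,\qquad \sum_i\omega_i=0,\qquad \sum_i\frac{\omega_i}{\zeta-y_i}=\frac1{T_k(\zeta)}.$$
Take $\beta=1/4$ and $0<t\le1$. Give $y_i$ the mass $(k^{-1}-t\omega_i)/2$ under $\nu_0$ and $(k^{-1}+t\omega_i)/2$ under $\nu_1$. Since $\sigma(y)=(\kappa-1)h(z_*-y)$,
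$$D_1-D_0=\frac{t}{(\kappa-1)h\,T_k(z_*)}.$$

Pairing the zeros $\pm y_i$ shows that $|T_k(\zeta)|\ge T_k(|\zeta|)$ for $|\zeta|\ge1$. Parseval's identity on $|\zeta|=1/s$ therefore gives
$$\sum_ls^{2l}\Bigl(\sum_i\omega_iy_i^l\Bigr)^2\le\{sT_k(1/s)\}^{-2}.$$
As $\sqrt\tau/s\le2$, we obtain $v\le Ct\sqrt p/T_k(1/s)+o(1)$. Thus, for a small constant $c_0$,
$$t\sqrt p\le c_0T_k(1+\tau^{-1/2})\quad\Longrightarrow\quad\mathcal R_p\ge\frac{ct}{T_k(z_*)}-O(p^{-1}).$$
For (i), take $k=2$ and $t=c_0p^{-1/2}$. For (ii), take $t=1$ and the smallest admissible $k$. For (iii), take $t=1$ and $k=\lceil k_*\rceil+1$, and use $T_k(x)\ge x^k$ for $x\ge1$ together with $z_*\to z$.

*Comparison of the exponents.* The inequality $z_*<1+\tau^{-1/2}$ is equivalent to $\tau<\tau_c$, so $\alpha_2<1/2$. The function
$$\phi(t)=t^{-1/2}\operatorname{arcosh}(1+t)=\sqrt2\int_0^1(1+tu^2/2)^{-1/2}du$$
is decreasing and log-convex. Consequently
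$$\frac{\alpha_2}{\alpha_1}=\frac{\phi(z_*-1)}{\phi(z-1)}\cdot\frac{\phi(\tau^{-1/2}-1)}{\phi(\tau^{-1/2})}\le\frac{\phi(0)}{\phi(1)}=\frac{\sqrt2}{\operatorname{arcosh}2}<1.074.$$

*Proof of* (iv). We use Chebyshev's formula (see Achieser (1956)): the best uniform approximation of $(z-x)^{-1}$ on $[-1,1]$ by polynomials of degree $k$ has error $r^k/(z^2-1)$. For $1/x$ on $[1,\kappa]$, the error is therefore $\epsilon_k=(\kappa-1)r^k/(2\kappa)$.

Since $(k+1)\gamma<1$, Lemma 2 gives $\|\hat m_j-m_j\|\to0$ for $j\le k$. Using the best polynomial in place of the truncated series gives $\mathcal R_p\le\epsilon_k+o(1)$.

Conversely, consider the divided difference on the $k+2$ alternation points. Its normalized positive and negative parts are two probability measures with equal moments up to order $k$, whose integrals of $1/x$ differ by $2\epsilon_k$. Transfer them to $[-1,1]$ by $x=1+(\kappa-1)(1-y)/2$ and multiply them by $1-2\beta$. Lemma 3 gives $v\le C(p\tau^{k+2})^{1/2}+o(1)\to0$. Since $h\to1/2$, (2.2) yields $\liminf\mathcal R_p\ge(1-2\beta)\epsilon_k$. Let $\beta\downarrow0$. □

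## §3. Prediction of EPMC for RTLDA

We now allow fewer observations than variables. The target is the EPMC $e$ of (1.1) with all $p$ variables and the same $n$ as the pilot. For $n=o(p)$, the appropriate assumption is the following, with $M>0$ fixed.

**A3:** $I\le\Sigma\le\kappa I$ and $|\delta|_\infty^2\le M(np)^{-1/2}$.

Part (i) of the next lemma is the approximation of Hyodo (2010) at this signal strength. Part (ii) is the limit of Wang and Jiang (2018) in our notation. Their assumption that the spectral measures converge is met along subsequences.

**Lemma 4.** (i) *Let $n\to\infty$ and $n/p\to0$, and let $\lambda$ be any positive function of $S$. Uniformly under A3,*
$$e=\Phi\bigl(-|\delta|^2/\sqrt{8\operatorname{tr}\Sigma^2/n}\bigr)+o(1).$$

(ii) *Let $n/p$ have a finite positive limit and fix $\lambda>0$. Put $t_j=(2n)^{-1}\operatorname{tr}\{\Sigma(\Sigma+\tilde\lambda I)^{-1}\}^j$, where $\tilde\lambda>0$ solves $\lambda/\tilde\lambda+t_1=1$. Uniformly under A1, $e=\Phi(-\xi)+o(1)$, where*
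$$\xi=\frac{\sqrt{1-t_2}\ \delta'(\Sigma+\tilde\lambda I)^{-1}\delta}{2\{\delta'\Sigma(\Sigma+\tilde\lambda I)^{-2}\delta+4t_2\}^{1/2}}.$$

*Proof of* (i). Put $\ell=p/n$, $d=\bar x_1-\bar x_2$ and $w=\lambda(S+\lambda I)^{-1}d$. The sample midpoint is independent of $w$, so
$$e=E\,\Phi\bigl(-\tfrac12w'\delta\,\{(1+1/(2n))w'\Sigma w\}^{-1/2}\bigr).$$
Let $P_S$ project onto the range of $S$. Since $\Sigma\ge I$, we have $P_S\le\Sigma^{1/2}P^*\Sigma^{1/2}$, where $P^*$ is a uniformly distributed projection of rank $2n-2$. As $d$ is independent of $S$,
$$E|w-d|^2\le E|P_Sd|^2\le C\ell^{-1}E|d|^2=O(1).$$
Using $|\delta|^2\le M\sqrt\ell$, we obtain $w'\delta=|\delta|^2+o_p(\sqrt\ell)$ and $w'\Sigma w=2\operatorname{tr}\Sigma^2/n+o_p(\ell)$. The claim follows because $\operatorname{tr}\Sigma^2/n\ge\ell$. □

Call $e$ *predictable* if some function $\hat e$ of $K$ and the pilot data satisfies $\sup E|\hat e-e|\to0$ over the stated class.

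**Theorem 3.** (i) *In the setting of Lemma 4(i), $e$ is predictable under A3 if and only if $n\tau\to\infty$ and $p\tau^2\to\infty$.*

(ii) *In the setting of Lemma 4(ii), $e$ is predictable under A1 and A2 if and only if $\log(1/\tau)=o(\log p)$.*

*Proof of* (i). Compute $d^{(a)}$ and $S^{(a)}$, $a=1,2$, from two halves of the pilot sample. The statistic $\tau^{-1}\sum_{i\in K}d_i^{(1)}d_i^{(2)}$ is unbiased for $|\delta|^2$. Its variance is at most
$$C\tau^{-1}\Bigl(\sum_i\delta_i^4+\frac{|\delta|^2}n+\frac p{n^2}\Bigr)\le\frac{C\ell}{n\tau}=o(\ell).$$
Estimate $\operatorname{tr}\Sigma^2$ by
$$\tau^{-1}\sum_{i\in K}S^{(1)}_{ii}S^{(2)}_{ii}+\tau^{-2}\sum_{i\ne j\in K}S^{(1)}_{ij}S^{(2)}_{ij}.$$
The first term estimates the diagonal part with error $O_p(p/\sqrt n+\sqrt{p/\tau})$. The second is unbiased for the off-diagonal part. Its conditional mean given $K$ has variance at most $Cp/\tau^2$, because the rows of $\Sigma$ have bounded norm. Since $\operatorname{Var}\operatorname{tr}(BS^{(a)})\le C\operatorname{tr}B^2/n$ for symmetric $B$, its expected conditional variance is at most $C\{p/(n\tau^2)+p^2/(n\tau)^2\}$. The total error is thus $o_p(p)$, and Lemma 4(i) proves sufficiency.

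Suppose that $n\tau$ is bounded along a subsequence. Take $\Sigma=I$ and $\mu_2=0$. Compare $\delta=0$ with a vector having independent random signs and $\delta_i^2=M(np)^{-1/2}$. The likelihood ratio has second moment
$$[1+\tau\{\cosh(M\sqrt{n/p})-1\}]^p\le\exp(Cn\tau),$$
so no consistent test exists. The limits of $e$ are $1/2$ and $\Phi(-M/\sqrt8)$.

Suppose instead that $p\tau^2$ is bounded along a subsequence. Fix $\delta$ with $\delta_i^2=M(np)^{-1/2}$. Compare $\Sigma=(\kappa+1)I/2$ with the matrix that also has covariance $(\kappa-1)/2$ within each pair $(1,2),(3,4),\dots$. The limits of $e$ differ. With probability $(1-\tau^2)^{\lfloor p/2\rfloor}\ge c$ the panel contains no complete pair, and the data then have the same law in both cases. □

*Proof of* (ii). Let $F$ be the empirical distribution of the eigenvalues of $\Sigma$, and define $F_\delta$ by $\int f\,dF_\delta=\delta'f(\Sigma)\delta$. Up to $o(1)$, $\xi$ is a continuous function of $(F,F_\delta)$, which ranges over a weakly compact set of pairs of measures on $[1,\kappa]$.

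Let $\tau=p^{-o(1)}$. For fixed $k$, $\Lambda$ is bounded, so Lemma 2 consistently estimates every fixed moment of $F_\delta$. For the moments of $F$, generate a vector $u$ with independent entries $\pm p^{-1/2}$. By Lemma A.1 it satisfies A2 with probability tending to one, and
$$u'U_j(A)u=p^{-1}\operatorname{tr}U_j(A)+O_p(p^{-1/2}).$$
The last assertion of Lemma 2 therefore applies. Choose a pair of measures whose first $k$ moments and masses nearly best match the estimates, and let $k\to\infty$ slowly. By compactness, substitution into $\xi$ is uniformly consistent.

Otherwise, $\tau\le p^{-\gamma}$ along a subsequence, for some $\gamma\in(0,1)$. Since a panel can be thinned, it suffices to treat $\tau=p^{-\gamma}$. Fix $k$ with $(k+2)\gamma>1$. Under the priors of Lemma 3, $\tilde\lambda$ and $t_2$ have limits $\lambda_0>0$ and $t_{20}\in(0,1)$ that do not depend on $\nu_i$. With $x=1+(\kappa-1)(1-y)/2$, the functions
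$$1,\ y,\ \dots,\ y^k,\quad x/(x+\lambda_0)^2,\quad 1/(x+\lambda_0)$$
are linearly independent. Hence some finitely supported signed measure annihilates all of them except the last. Take its negative and positive parts, scaled to mass $1/2$, as $\nu_0$ and $\nu_1$. The total variation distance tends to zero, while the two limits of $\xi$ differ. □

## §4. Examples and numerical values

Assumption A2 covers both sparse and dense correlation. Suppose that A1 holds.

If $\Sigma$ has fixed bandwidth and $|\delta|_\infty=O(p^{-1/2})$, a row of $P(\Sigma)$ has $O((\log p)^2)$ nonzero entries and norm at most $\max|P|$. So A2 holds for large $p$. If $\Sigma$ is arbitrary and $\delta$ has independent entries $\pm p^{-1/2}$, then A2 holds with probability tending to one by Lemma A.1.

Table 1 evaluates the formulas of Theorem 2.

**Table 1.** The threshold and the exponents $(\alpha_1,\alpha_2)$. An entry 1/2 marks case (i).

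| $\kappa$ | $\tau_c$ | $\tau=0.01$ | $\tau=0.25$ | $\tau=0.49$ |
|---|---|---|---|---|
| 4 | 0.360 | (0.184, 0.187) | (0.417, 0.423) | 1/2 |
| 9 | 0.640 | (0.116, 0.118) | (0.263, 0.273) | (0.387, 0.396) |
| 100 | 0.961 | (0.034, 0.034) | (0.076, 0.080) | (0.112, 0.119) |

For large $\kappa$ the exponents are small. Accurate extrapolation from a small panel then needs structural knowledge beyond A1 and A2, however many observations are taken.

## §5. Conclusion

For bounded condition number and a spread-out signal, the value of unmeasured variables can be predicted without a model for their correlations. With a large pilot sample, any fixed fraction of the variables gives a polynomial rate, and the rate is $p^{-1/2+o(1)}$ exactly from $\tau_c$ onward. For RTLDA, the critical panel size is $p/n$ when $1\ll n\le\sqrt p$ and $\sqrt p$ when $\sqrt p\le n\ll p$. It rises to $p^{1-o(1)}$ when $n$ is proportional to $p$.

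For fixed $\tau<\tau_c$, we have not closed the gap between $\alpha_1$ and $\alpha_2$. Sharp rates for $n=O(p)$, unbounded eigenvalues and panels selected from the data are not treated.

## Appendix

### A.1. Preliminary results

**Lemma A.1.** *Assume A1. Suppose either that $\delta$ has independent symmetric entries $\pm p^{-1/2}$, independent of $\Sigma$, or that $(O\delta,O\Sigma O')$ has the same law for every orthogonal $O$. Then A2 holds with probability tending to one.*

*Proof.* Each coordinate of $T_j(A)\delta$ exceeds $t$ in absolute value with probability at most $2\exp(-pt^2/2)$. This follows from Hoeffding's inequality in the first case and from the spherical cap bound in the second. So, with probability tending to one, $|T_j(A)\delta|_\infty\le4(\log p/p)^{1/2}$ for all $j\le(\log p)^2$.

A polynomial of degree $m$ bounded by one on $[-1,1]$ has Chebyshev coefficients whose absolute sum is at most $\{2(m+1)\}^{1/2}$, by Parseval's identity. This gives A2. □

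**Lemma A.2.** *Let $\Xi_i=g_ig_i'-I$ with independent $g_i\sim N_q(0,I)$. Let $c(i_1,\dots,i_l)$ be real and symmetric in its arguments. With sums over tuples of distinct indices and $|\cdot|_F$ the Frobenius norm,*
$$E\Bigl|\sum c(i_1,\dots,i_l)\,\Xi_{i_1}\cdots\Xi_{i_l}\Bigr|_F^2\le q(q+2)\cdots(q+2l)\sum c(i_1,\dots,i_l)^2.$$

*Proof.* Products with different index sets are orthogonal. The left side therefore equals $V\sum c^2$, where
$$V=\sum_{\pi}E\operatorname{tr}\{(\Xi_1\cdots\Xi_l)'\,\Xi_{\pi(1)}\cdots\Xi_{\pi(l)}\}$$
and $\pi$ runs over permutations.

Expand the first product along an index sequence $a_0,\dots,a_l$. Introduce slots $0,\dots,2l+1$, and give slots $2t$ and $2t+1$ the label $a_t$. The factor $\Xi_t$ occupies slots $2t-1$ and $2t$. We have
$$E\,\Xi_{ab}\Xi_{cd}=1(a=c,b=d)+1(a=d,b=c),$$
so taking the expectation chooses an orientation of each factor.

A permutation together with these orientations lists the slots in a new order, beginning with $0$ and ending with $2l+1$. Pair the first slot of this list with the second, the third with the fourth, and so on. The term contributes one if paired slots have equal labels, and zero otherwise. The pairing determines the permutation and the orientations: start at slot $0$, and alternately follow a pair and cross a factor.

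Summing over all pairings gives an upper bound. By Wick's formula, with $g\sim N_q(0,I)$,
$$V\le\sum_{a_0,\dots,a_l}E\prod_{t=0}^l g_{a_t}^2=E|g|^{2l+2}=q(q+2)\cdots(q+2l).\qquad□$$

### A.2. Proof of Lemma 1

(i) The scalar operators $\tau^{-1}\chi_iE_i$ commute and are idempotent. Applying those indexed by $i_0,\dots,i_j$ to the constant $1$ gives $\prod_{i\in\{i_0,\dots,i_j\}}\chi_i/\tau$, in which each distinct index occurs once. Expand the matrix product and compare with (2.1).

(ii) Let $Q_0$ be the orthogonal projection $(Q_0x)_i=E_ix_i$, so that $Q=QQ_0$. Put $c_\tau=\{(1-\tau)/\tau\}^{1/2}$. With $u=Q_0x$,
$$Qx=u+v,\qquad v_i=(\chi_i/\tau-1)u_i,\qquad Q_0v=0,\qquad\|v\|=c_\tau\|u\|. \tag{A.1}$$
Hence $\|Qx\|=\tau^{-1/2}\|u\|\le\tau^{-1/2}\|x\|$. The vector $y=(Q-1)x$ satisfies $E_iy_i=0$ and
$$\|y\|\le c_\tau\|u\|+\|x-u\|\le\tau^{-1/2}\|x\|.$$

Expand $y_i$ in the orthonormal basis $\prod_{a\in J}(\chi_a-\tau)/\sqrt{\tau(1-\tau)}$. Its coefficient $y_i(J)$ vanishes unless $i\in J$ and $|J|\le j+1$. Therefore
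$$\|w'y\|^2=\sum_J\Bigl|\sum_{i\in J}w_iy_i(J)\Bigr|^2\le(j+1)|w|_\infty^2\|y\|^2.$$

(iii) Let $B=Q_0AQ$ act on the range of $Q_0$. Then $U_j(QA)Q=QU_j(B)Q_0$. Take a unit vector $u$ in this range and put $a=\langle u,Au\rangle$. With $v$ as in (A.1),
$$\langle u,Bu\rangle=a+\langle Au,v\rangle,\qquad|\langle Au,v\rangle|\le c_\tau\sqrt{1-a^2},$$
because $v\perp u$ and $\|Au\|\le1$.

The component of $\langle u,Bu\rangle$ in the direction of angle $\vartheta$ is thus at most
$$a\cos\vartheta+c_\tau\sqrt{1-a^2}\le(\cos^2\vartheta+c_\tau^2)^{1/2}.$$
The right side is the support function of the filled ellipse with semi-axes $\tau^{-1/2}$ and $c_\tau$, namely
$$\mathcal E=\{(t_0+t_0^{-1})/2:1\le|t_0|\le\varrho\}.$$
So the numerical range of $B$ lies in $\mathcal E$. For $\zeta\notin\mathcal E$, the operator norm of $(\zeta-B)^{-1}$ is consequently at most $1/\operatorname{dist}(\zeta,\mathcal E)$.

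It follows that $(t+t^{-1}-2B)^{-1}=\sum_jt^{-j-1}U_j(B)$ is analytic for $|t|>\varrho$. On the circle $|t|=\varrho(j+2)/(j+1)$, for $1\le|t_0|\le\varrho$,
$$|t+t^{-1}-t_0-t_0^{-1}|=|t-t_0|\,|1-(tt_0)^{-1}|\ge\frac{\varrho}{(j+1)(j+2)}.$$
Cauchy's estimate bounds the norm of $U_j(B)$ by $3(j+2)^2\varrho^j$. Together with (ii), this proves (iii). □

### A.3. Proof of Lemma 2

Regard the pilot data as the $K$-coordinates of complete observations independent of $K$. Then $A_j,d,d^*$ are defined in dimension $p$, and Lemma 1 applies conditionally on them. By Lemma 1(i), $\hat m_j=(d^*)'x_j$, where
$$x_{-1}=0,\qquad x_0=Qd,\qquad x_j=2QA_jx_{j-1}-x_{j-2}.$$

Put $F_j=A_j-A$, which is independent of $x_{j-1}$. The Wishart covariance formula gives, for fixed $u$ and $v$,
$$\|u'F_jv\|\le Cb^{-1/2}|u||v|,\qquad\|F_jv\|\le C\sqrt{p/b}\,|v|. \tag{A.2}$$
For $C_0$ large, we thus have $\|d\|\le\Lambda$ and $\|A_jx_{j-1}\|\le\Lambda\|x_{j-1}\|$.

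First solve the recursion as a perturbation of $QA$:
$$x_j=U_j(QA)Qd+2\sum_{l=1}^jU_{j-l}(QA)QF_lx_{l-1}.$$
Put $a_j=\varrho^{-j}\|x_j\|$. Lemma 1(iii), (A.2) and $\tau^{-1/2}\le\varrho$ give
$$a_j\le3(k+2)^2\tau^{-1/2}\Lambda+(\Lambda-1)\sum_{l<j}a_l.$$
By induction,
$$\|x_j\|\le3(k+2)^2\tau^{-1/2}\varrho^j\Lambda^{j+1}. \tag{A.3}$$

Next solve the same recursion as a perturbation of $A$. With $w_i=U_i(A)\delta$, this gives
$$\hat m_j-m_j=(d^*-\delta)'x_j+\sum_{l=0}^jw_{j-l}'y_l,$$
where
$$y_0=(Q-1)d+(d-\delta),\qquad y_l=2(Q-1)A_lx_{l-1}+2F_lx_{l-1}.$$
By A1 and A2, $|w_i|\le k+1$ and $|w_i|_\infty\le(k+1)\eta$. The first term has norm at most $Cb^{-1/2}\|x_j\|$, by independence.

Since $x_{l-1}$ has degree at most $l$ in $\chi$, Lemma 1(ii) and (A.2) give
$$\|w_{j-l}'y_l\|\le C(k+2)^{3/2}(\eta+b^{-1/2})\,\tau^{-1/2}\Lambda\,\|x_{l-1}\|\qquad(l\ge1).$$
For $l=0$, the same bound holds with $\|x_{l-1}\|$ replaced by $1$. Insert (A.3), use $\tau^{-1/2}\le\varrho$ once more, and sum over $l$. □

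### A.4. Proof of Lemma 3

**Step 1: the priors.** Let $y_1,\dots,y_k$ be the support points, and put $\omega_j=\omega(\{y_j\})$ and $\nu_t=(1-t)\nu_0+t\nu_1$ for $0\le t\le1$. Define $D=\operatorname{diag}(\theta_1,\dots,\theta_p)$ and a unit vector $v=v(t)$ with nonnegative entries as follows.

- For $j\le k$, put $\theta_j=h(1-y_j)$ and $v_j^2=\nu_t(\{y_j\})$.
- Two *anchor* indices have $v_j^2=\beta$. One has $\theta_j=0$ and the other has $\theta_j=1$.
- The remaining *background* indices have $v_j=0$. Of these, $p_0=\lfloor hp\rfloor$ have $\theta_j=0$, and $p_1=p-p_0-k-2$ have $\theta_j=1$.

Take independent $O$, $\zeta$ and $Z$. Here $O$ is Haar orthogonal and $\zeta\sim N_p(0,I)$. The matrix $Z$ is symmetric, with independent centred normal entries of variance 1 above the diagonal and 2 on it. With $\varepsilon=p^{-2}$, put
$$\Sigma=I+(\kappa-1)\Bigl\{\frac I{2p}+\Bigl(1-\frac1p\Bigr)(O'DO+\varepsilon Z)\Bigr\},\qquad \mu_1=\Bigl(1-\frac1p\Bigr)(O'v+\varepsilon\zeta),\qquad \mu_2=0.$$

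With probability tending to one, $|\zeta|\le2\sqrt p$ and $Z$ has operator norm at most $3\sqrt p$ (Davidson and Szarek (2001)). On this event A1 holds. Moreover $\Sigma$ and $\delta$ are within $O(p^{-1})$ of $I+(\kappa-1)O'DO$ and $O'v$, which gives (i). By Lemma A.1, A2 also holds with probability tending to one.

The two priors are the laws for $t=0$ and $t=1$, conditioned on these events. Conditioning changes total variation by $o(1)$, so we work with the unconditioned laws.

**Step 2: reduction to sums of independent terms.** Condition on $K$ and put $q=|K|$. We may assume $1\le q\le p\tau+(p\tau)^{2/3}$. Let $W$ be a $p\times q$ matrix with independent $N_q(0,I)$ rows $g_j'$, and write $a_0,a_1$ for the anchor rows. From now on $Z$ and $\zeta$ have dimension $q$. Put
$$G=\sum_jg_jg_j',\qquad G^*=\sum_j\theta_jg_jg_j'+\varepsilon Z,\qquad g^*=\sum_jv_jg_j+\varepsilon\zeta.$$

The matrix $X=WG^{-1/2}$ has the law of $q$ columns of $O$. Thus $(\Sigma_K,\delta_K)$ has the law of a fixed affine function of $(X'DX+\varepsilon Z,\ X'v+\varepsilon\zeta)$.

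Given $W$, the pair $(G^{-1/2}G^*G^{-1/2},\,G^{-1/2}g^*)$ is normal with mean $(X'DX,X'v)$. When $G\ge I$, its covariance is at most that of $(\varepsilon Z,\varepsilon\zeta)$. The difference depends only on $G$, so it can be supplied by adding normal noise. Since $q/p$ is bounded away from one, $\Pr(G\ge I)\to1$ (Davidson and Szarek (2001)). It therefore suffices to bound the distance between the laws of $(G,G^*,g^*)$ at $t=0$ and $t=1$.

**Step 3: the characteristic function.** For real symmetric $\Omega,\Omega^*$ and real $u$, put
$$\psi=\tfrac12\operatorname{tr}(\Omega G+\Omega^*G^*)+u'g^*,\qquad\varphi_t=E\exp(\mathrm i\psi),\qquad R_\theta=(I-\mathrm i\Omega-\mathrm i\theta\Omega^*)^{-1}.$$
Gaussian integration shows that $\varphi_t$ is a nonzero factor free of $t$, multiplied by $\exp(-\frac12\sum_jv_j^2u'R_{\theta_j}u)$. Hence
$$\frac{d\varphi_t}{dt}=-\frac{\varphi_t}2\sum_{j\le k}\omega_j\,u'R_{\theta_j}u. \tag{A.4}$$

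Write $[H]=E\{H\exp(\mathrm i\psi)\}/\varphi_t$. This operation factorizes over the independent objects $g_1,\dots,g_p,Z,\zeta$. Completing the square gives
$$[g_j]=\mathrm iv_jR_{\theta_j}u,\qquad[\zeta]=\mathrm i\varepsilon u,\qquad[Z]=\mathrm i\varepsilon\Omega^*.$$
For a background index it gives $[\Xi_j]=R_{\theta_j}-I$, where $\Xi_j=g_jg_j'-I$.

Put $Y_\theta=\theta(R_0-I)+(1-\theta)(R_1-I)$. Since $R_\theta^{-1}=(1-\theta)R_0^{-1}+\theta R_1^{-1}$, we have
$$I+Y_\theta=R_1R_\theta^{-1}R_0,\qquad R_\theta=R_0(I+Y_\theta)^{-1}R_1.$$
Also $R_0^{-1}R_\theta=I+\mathrm i\theta\Omega^*R_\theta$. With $L=\lceil(\log p)^2\rceil$, the finite geometric expansion gives
$$u'R_\theta u=\sum_{l<L}(R_0u)'(-Y_\theta)^lR_1u+(R_0u)'(-Y_\theta)^L(u+\mathrm i\theta\Omega^*R_\theta u). \tag{A.5}$$

Define
$$M_l(\theta)=\sum\frac{\theta^{l_0}(1-\theta)^{l_1}}{(p_0)_{l_0}(p_1)_{l_1}}\,\Xi_{j_1}\cdots\Xi_{j_l}.$$
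The sum is over ordered tuples of distinct background indices. The numbers $l_0$ and $l_1$ count the indices with $\theta_j=0$ and $\theta_j=1$, and $(\cdot)_m$ is the falling factorial. By factorization, $[M_l(\theta)]=Y_\theta^l$.

For $0<t<1$, omitting indices with $\omega_j=0$, define the real random variable
$$H_t=\frac1{2\beta}\sum_{l<L}(-1)^la_0'\Bigl\{\sum_{j\le k}\omega_jM_l(\theta_j)\Bigr\}a_1+\frac{(-1)^L}{2\varepsilon\sqrt\beta}\sum_{j\le k}\omega_j\,a_0'M_L(\theta_j)\Bigl(\zeta+\frac{\theta_j}{v_j}Zg_j\Bigr).$$
It does not depend on $\Omega,\Omega^*,u$. Equations (A.4) and (A.5) say that $d\varphi_t/dt=E\{H_t\exp(\mathrm i\psi)\}$. By uniqueness of Fourier transforms of finite signed measures, the required distance is at most $\int_0^1\|H_t\|\,dt$.

**Step 4: the norm of $H_t$.** Uniformly for $l\le L$,
$$q(q+2)\cdots(q+2l)\le(1+o(1))(p\tau)^{l+1},\qquad(p_0)_{l_0}(p_1)_{l_1}=(1+o(1))\,p^lh^{l_0}(1-h)^{l_1}.$$
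For $\theta=h(1-y)$ and $\tilde\theta=h(1-\tilde y)$, direct calculation gives
$$\tau\Bigl\{\frac{\theta\tilde\theta}h+\frac{(1-\theta)(1-\tilde\theta)}{1-h}\Bigr\}=\tau+(1-\tau)s^2y\tilde y=:\Gamma(y,\tilde y).$$
For any real numbers $c_j$ and large $p$, Lemma A.2 therefore yields
$$\begin{aligned}E\Bigl|\sum_{j\le k}c_jM_l(\theta_j)\Bigr|_F^2&\le2p\tau^{l+1}\sum_{l_0+l_1=l}\binom l{l_0}\frac{\{\sum_jc_j\theta_j^{l_0}(1-\theta_j)^{l_1}\}^2}{h^{l_0}(1-h)^{l_1}}\\&=2p\tau\sum_{i,j\le k}c_ic_j\Gamma(y_i,y_j)^l.\end{aligned} \tag{A.6}$$

In the first part of $H_t$, terms with different $l$ are orthogonal, and $a_0,a_1$ are independent of the background. The last expression in (A.6) is nonnegative for every $l$, and
$$\sum_{l\ge0}\Gamma(y,\tilde y)^l=\frac1{1-\tau}\sum_{l\ge0}s^{2l}y^l\tilde y^l.$$
The squared norm of this part is consequently at most
$$\frac{p\tau}{2\beta^2(1-\tau)}\sum_{l\ge0}s^{2l}\Bigl(\int y^l\,d\omega\Bigr)^2.$$

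For the second part, $s\le1/2$ gives $\Gamma(y,y)\le\Gamma_0:=(1+3\tau_0)/4<1$. Also $|\omega_j|\le1$ and $v_j^2\ge t(1-t)|\omega_j|$. By independence and (A.6), the norm of this part is at most
$$Ck\,\varepsilon^{-1}p^{3/2}\,\Gamma_0^{L/2}\{t(1-t)\}^{-1/2}.$$
Its integral over $t$ tends to zero because $L\ge(\log p)^2$. This proves (ii). □
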